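# The Price of Tensor Order in Model-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai, Zhang, Pan and Deng (2020) proved that, from a suitable initial value, their DEEM algorithm attains the rate $s\log p/n$ in a two-cluster tensor normal mixture, both for the discriminant tensor and for the excess clustering error. Their analysis depends on a constant that is exponential in the order $M$ of the tensor. We determine how far the order can be removed from such guarantees. We assume standardized entries, a separation of constant size, and mode correlation matrices with eigenvalues at least $\delta$.

The rate for the discriminant tensor cannot be made uniform in $M$. For every $\delta<1$, all estimators incur squared error at least of order $\min(1,s^2/n)$, even with known labels and covariances. For $\delta\ge1/2$ this is sharp up to the factor $\log p$. The clustering rate $s\log p/n$ remains attainable at every order, by an estimator that is not computationally efficient.

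The penalized E-step of DEEM misses that clustering rate. Given true labels and covariances, and optimally tuned, its worst-case excess error is $s^{\Theta(1/\delta)}\log p/n$ once $n$ exceeds a power of $s$. The upper bound follows from a compatibility inequality for Kronecker products with arbitrarily many factors of arbitrary sizes.

**Keywords:** Clustering; Compatibility Condition; Kronecker Product Covariance; Lasso; Minimax; Tensor Order.

## 1 Introduction

A tensor can be high-dimensional because its modes are long or because it has many modes. The second case arises when each subject is measured under all combinations of several factors. It also arises when a large correlation matrix is modeled as a product of many small ones (Hafner et al., 2020). A separable covariance is especially economical there: a $2\times\cdots\times2$ array with $p$ entries needs only $\log_2p$ correlation parameters.

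We study model-based clustering in this setting. Mai et al. (2020) introduced the doubly-enhanced EM (DEEM) algorithm for the tensor normal mixture model (TNMM). For two clusters and an $s$-sparse discriminant tensor $B$, they bound both $\|\widehat B-B\|^2$ and the excess clustering error by a multiple of
$$
\frac{s\sum_{m=1}^M\log p_m}{n}=\frac{s\log p}{n}.
$$
Related theory covers vector mixtures (Cai et al., 2019), tensor classification (Pan et al., 2019; Min et al., 2023) and low-rank tensor mixtures (Cai et al., 2021). The displayed formula suggests that an additional mode costs only an additional logarithm. However, the theorems behind it treat $M$ as fixed, and they involve the product $\prod_mC_m$ of the eigenvalue bounds of the modes.

We ask for the smallest exponent $a$ such that a bound $Cs^a\log p/n$ holds at all orders. Suppose that each mode has a correlation matrix with eigenvalues at least $\delta\in(0,1)$. Our answers are below, where $c$ and $C$ are absolute constants.

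| Quantity | Exponent of $s$, uniformly in $M$ |
|---|---|
| Excess clustering error, best estimator | $1$ |
| Squared error in $B$, best estimator, $\delta\ge1/2$ | $2$ |
| Squared error in $B$, best estimator, $\delta<1/2$ | between $\max\{2,\log_2(1/\delta)\}$ and $1+\log_2(1/\delta)$ |
| Excess error of the E-step, given true labels and covariances | between $\max\{1+\log_2(1/\delta),\,c/\delta\}$ and $C/\delta$ |

Thus the exponential dependence on $M$ can be traded for a power of $s$, and in the last three rows a higher power of $s$ is unavoidable. The loss in estimating $B$ is information-theoretic. It occurs for arbitrarily weak mode correlations, and nearly all of it occurs when $p$ is polynomial in $s$. The loss in clustering belongs to the $\ell_1$ penalty.

Three lines of work are closest to ours. The first concerns sparse recovery with Kronecker products. Jokar and Mehrmann (2009) bound the restricted isometry constant of a product from below. The upper bound of Duarte and Baraniuk (2012) grows exponentially with the number of factors.

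The second is population recovery. Lovett and Zhang (2015) and De et al. (2016) obtain dimension-free bounds for the noise operator acting on *exactly sparse* functions on the Boolean cube. Our Lemma 2 is a Euclidean bound of that kind. The error of a penalized estimator need not be sparse, so we need Proposition 1, which holds for all tensors. We know of no earlier order-free compatibility bound for general Kronecker products. The polynomials in its proof play the role of the robust local inverse of Moitra and Saks (2013).

The third concerns lower bounds. Zhang et al. (2017) and Kelner et al. (2021) construct designs on which the lasso fails, and Bellec (2018) relates its bias to the compatibility constant. Here the design is restricted to a product of well-conditioned factors, and we bound the worst case from both sides. Our minimax bound embeds the problem of estimating a sum of sparse normal means (Cai and Low, 2004; Collier et al., 2017) into one entry of $B$.

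Section 2 sets up the model and the basic example. Section 3 describes the estimators and the inequalities behind their analysis. Section 4 states the theorems, and Section 5 lists what remains open. Proofs are in the Supplementary Materials.

## 2 The Model

### 2.1 Notation and preliminaries

We regard a tensor as a real function of an index $x=(x_1,\ldots,x_M)$, where $x_m$ takes $p_m$ values, and we put $p=\prod_mp_m\ge2$. For a set $S$ of indices, $h_S$ is the restriction of $h$ to $S$. The norms $\|h\|$, $\|h\|_1$ and $\|h\|_\infty$ are entrywise. A mode of size two is indexed by $\{0,1\}$ and has standard basis $e_0,e_1$. When all modes are binary, $\mathbf 0$ is the all-zero index and $e_{\mathbf 0}$ is its indicator.

For positive definite $\Sigma_1,\ldots,\Sigma_M$, let $\Sigma(x,y)=\prod_m\Sigma_m(x_m,y_m)$ be their Kronecker product. Write
$$
\langle g,h\rangle_\Sigma=\langle g,\Sigma h\rangle,\qquad \|h\|_\Sigma^2=\langle h,\Sigma h\rangle,\qquad \|f\|_*^2=\langle f,\Sigma^{-1}f\rangle .
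$$
The two norms are dual to each other, and both are multiplicative over tensor products. A function of only some of the modes is measured with the corresponding factors. Constants $c,C$ may change from line to line.

### 2.2 The tensor normal mixture model

We observe $n$ independent copies of $\mathbf X$, where
$$
\Pr(Y=k)=\pi_k,\qquad \mathbf X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad k=1,2,
$$
and $Y$ is latent. Put $\nu=\mu_2-\mu_1$. The discriminant tensor is $B=\Sigma^{-1}\nu$, its support is $\mathcal D$, and the separation is $\Delta=\|B\|_\Sigma^2$. Our only condition on the covariance is the following.

**(C$_\delta$)** Every $\Sigma_m$ has unit diagonal and $\lambda_{\min}(\Sigma_m)\ge\delta$.

Throughout, $0<\delta<1$ and $\rho=1-\delta$. The $2\times2$ principal submatrices show that the off-diagonal entries of $\Sigma_m$ are at most $\rho$ in absolute value.

The unit diagonal fixes the units of measurement. Without it, variances could differ by factors exponential in $M$, and the Euclidean error would mainly reflect those scales. If all mode eigenvalues lie in $[1/C,C]$, then standardizing gives (C$_\delta$) with $\delta=C^{-2}$. No upper bound on eigenvalues is imposed, so compound symmetry of any size is allowed.

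### 2.3 Optimal clustering rule and variable selection

The optimal rule chooses the second cluster when the log posterior odds
$$
\ell(\mathbf X)=\log(\pi_2/\pi_1)+\langle B,\mathbf X-(\mu_1+\mu_2)/2\rangle
$$
are positive. It uses only the entries in $\mathcal D$. At high order, however, very different supports can give nearly the same rule.

To see this, let every mode have covariance
$$
\Gamma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad\text{and put}\quad \tau=\frac{\rho^2}{1-\rho^2}.
$$
For a set $T$ of modes, let $w_T$ be the tensor product with factor $e_0-e_1/\rho$ in the modes of $T$ and factor $e_0$ elsewhere.

**Lemma 1.** *The tensors $w_T$ are pairwise orthogonal for $\langle\cdot,\cdot\rangle_\Sigma$. If $|T|=d$, then $w_T$ has $2^d$ nonzero entries, and*
$$
w_T(\mathbf 0)=1,\qquad \|w_T\|_\Sigma^2=\tau^{-d},\qquad \|w_T\|_1=(1+1/\rho)^d .
$$

Indeed, $e_0$ and $e_0-e_1/\rho$ are $\Gamma$-orthogonal, with squared norms $1$ and $1/\tau$.

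The average of $k$ distinct such tensors has entry $1$ at $\mathbf 0$, but its squared $\Sigma$-norm is only $\tau^{-d}/k$. Subtracting this average from $B=e_{\mathbf 0}$ removes the only important variable and barely changes the rule. We will show that, when the $k$ sets are chosen at random, detecting the change takes a sample of size at least of order $k^2$.

## 3 The enhanced E-step at arbitrary order

### 3.1 The enhanced E-step

Given inputs $\widehat\nu$ and $\widehat\Sigma$, the enhanced E-step of DEEM computes
$$
\widehat B_\lambda\in\operatorname*{argmin}_b\ \big\{\langle b,\widehat\Sigma b\rangle-2\langle b,\widehat\nu\rangle+2\lambda\|b\|_1\big\}.\tag{3.1}
$$
Our $2\lambda$ is the tuning parameter of Mai et al. To isolate the effect of the penalty, we consider the *oracle inputs*
$$
\widehat\Sigma=\Sigma,\qquad \widehat\nu=\nu+\xi,\qquad \xi\sim N(0,4\Sigma/n).\tag{3.2}
$$
These are the true covariance and the difference of sample means from $n/2$ labeled observations in each cluster.

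### 3.2 A minimum-distance benchmark

Let $\mathcal H$ be the class of half-spaces whose normal has at most $2s$ nonzero entries. Let $\mathbb P_n$ be the empirical law of the unlabeled sample. Choose $\widetilde\theta$ in the parameter space of Section 4.1 to minimize
$$
\sup_{H\in\mathcal H}|\mathbb P_n(H)-\mathbb P_\theta(H)|\tag{3.3}
$$
to within $1/n$. This is a standard minimum-distance construction (Devroye and Lugosi, 2001). We use it to show what is statistically possible, and we make no claim about its running time.

### 3.3 Benefits of the tensor form

The smallest eigenvalue of $\Sigma$ can be $\delta^M$. Sparse tensors cannot reach this extreme when $M$ is large.

**Lemma 2.** *Assume (C$_\delta$) and let $\gamma=\max\{1,\log_2(1/\delta)\}$. If $h$ has at most $s$ nonzero entries, then $\|h\|^2\le s^\gamma\|h\|_\Sigma^2$.*

The analysis of (3.1) requires a compatibility condition (van de Geer and Bühlmann, 2009). The next result shows that one always holds.

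**Proposition 1.** *There is an absolute constant $C_\star$ with the following property. Under (C$_\delta$), for all $M$ and $p_1,\ldots,p_M$, all $s\ge2$, every index set $S$ with $|S|\le s$, and every tensor $h$,*
$$
\|h_S\|_1-\|h_{S^c}\|_1+\frac\delta4\|h\|_1\le L\|h\|_\Sigma,\qquad L=s^{C_\star/\delta}.\tag{3.4}
$$

The customary cone $\|h_{S^c}\|_1\le3\|h_S\|_1$ is too wide for such a result. Take $S=\{\mathbf 0\}$ and $h=M^{-1}\sum_mw_{\{m\}}$. Then $\|h_S\|_1=1$ and $\|h_{S^c}\|_1=1/\rho$, so $h$ lies in that cone when $\rho\ge1/3$. Yet $\|h\|_\Sigma^2=1/(\tau M)$ tends to zero.

We prove (3.4) by extending any sign pattern on $S$ to a bounded function of small dual norm. Some sign patterns are expensive to extend. For a small absolute constant $c_\star>0$, put
$$
a(\delta)=\max\{1+\log_2(1/\delta),\ c_\star/\delta\}.
$$

**Lemma 3.** *Let $\Sigma=\Gamma^{\otimes q}$ with $q\ge q_0(\delta)$. There are a set $S\subset\{0,1\}^q$ with $|S|\le q+1$ and signs $\chi:S\to\{-1,1\}$ with the following property. Every $f$ with $\|f\|_\infty\le2$ and $\chi f\ge1/2$ on $S$ satisfies $\|f\|_*^2\ge(\delta/8)\,q^{a(\delta)}$.*

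## 4 Theoretical studies

### 4.1 Parameter space and technical definitions

Fix $c_\pi\in(0,1/2)$, $\Delta_0>0$ and $\Delta_1\ge2\Delta_0$. For a given tensor format and $s\ge2$, let
$$
\Theta(s,\delta)=\big\{\theta:\ \pi_1,\pi_2\ge c_\pi,\ \ \Delta_0\le\Delta\le\Delta_1,\ \ |\mathcal D|\le s,\ \ (\mathrm C_\delta)\text{ holds}\big\}.
$$
Exchanging the labels changes the sign of $B$, so we use the loss $\operatorname{dist}(\widehat B,B)=\min_\pm\|\widehat B\pm B\|$.

The error $R$ of a rule is its probability of misassigning a new observation, minimized over the two labelings. The optimal error is $R(\mathrm{Opt})$. For a tensor $b$, let $R(b)$ be the least error among rules that threshold $\langle b,\mathbf X\rangle$.

### 4.2 Main theorems

We begin with the lower bound that applies to every estimator.

**Theorem 1.** *Fix $\delta,\varepsilon\in(0,1)$. There are $c,C,s_0>0$, depending only on $\delta,\varepsilon,\Delta_0$, such that the following holds for $s\ge s_0$ and $n\ge1$. Let every mode have size two and known covariance $\Gamma$, and let the labels be observed. Then*
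$$
\inf_{\widehat B}\ \sup_{\theta\in\Theta(s,\delta)}\ \Pr{}_\theta\big\{\operatorname{dist}^2(\widehat B,B)\ge c\,r_n\big\}\ge\frac13
$$
*in each of the following cases:*

1. *$M\ge Cs^\varepsilon$ and $r_n=\min(1,s^2/n)$;*
2. *$M\ge C\log s$ and $r_n=\min(1,s^{2-\varepsilon}/n)$;*
3. *$M\ge\log_2s$ and $r_n=s^{\log_2(1/\delta)}/n$.*

*In case 1 the supremum may be restricted to $\|B\|_1\le C$. In that case, if also $n\le cs^2$, then every test of $\mathcal D=\{\mathbf 0\}$ against $\mathbf 0\notin\mathcal D$ errs with probability at least $1/3$ at some such parameter.*

The examples in case 1 meet every constraint defining the parameter space of Mai et al., with $C_m=1/\delta$ and a constant bound on $\|B\|_1$. The constants $C_m$ may be arbitrarily close to one, and $\Delta_0$ may be arbitrarily large. With $M\asymp s^\varepsilon$, their rate would be $s^{1+\varepsilon}/n$, whereas $s^2/n$ is unavoidable. This does not contradict their theorem, in which $M$ is fixed. It shows that the theorem has no order-free version for any algorithm.

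The bound is also local. In case 1 all the hypotheses lie within $\ell_1$ distance $Cs/\sqrt n$ of one known tensor.

**Theorem 2.** *There is $C$, depending only on $c_\pi,\Delta_0,\Delta_1$, such that the following holds for every format, every $\theta\in\Theta(s,\delta)$ and $n\ge Cs\log p$. With probability at least $1-1/p$, the estimator (3.3) and its plug-in rule satisfy*
$$
R(\widetilde\theta)-R(\mathrm{Opt})\le C\,\frac{s\log p}{n},\qquad
\operatorname{dist}^2(\widetilde B,B)\le C(2s)^\gamma\,\frac{s\log p}{n}.
$$

For $\delta\ge1/2$ we have $\gamma=1$, so Theorems 1 and 2 identify the exponent $2$. In this range the condition $s^2\log p=o(n)$, which Mai et al. assume, suffices for consistent estimation of $B$ at every order. The condition $s^2=o(n)$ is necessary. When $s\log p\ll n\ll s^2$, one can cluster almost optimally and still be unable to tell whether a given variable is the only important one or is irrelevant.

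We next turn to the E-step. Its upper bound allows estimated inputs.

**Theorem 3.** *Let $\theta\in\Theta(s,\delta)$ and $L=s^{C_\star/\delta}$. Suppose that $\widehat\Sigma$ is positive semidefinite, $\lambda>0$, and*
$$
\|\widehat\Sigma-\Sigma\|_\infty\le\Big(\frac{\delta}{16L}\Big)^2,\qquad \|\widehat\nu-\widehat\Sigma B\|_\infty\le\frac{\delta\lambda}8 .
$$
*Then $\|\widehat B_\lambda-B\|_\Sigma\le3\lambda L$ and $\|\widehat B_\lambda-B\|_1\le8\lambda L^2/\delta$.*

*In particular, take the inputs (3.2) and $\lambda=32\delta^{-1}\sqrt{\log p/n}$. With probability at least $1-1/p$,*
$$
R(\widehat B_\lambda)-R(\mathrm{Opt})\le \frac{C}{\delta^{2}}\,s^{2C_\star/\delta}\,\frac{\log p}{n},
$$
*where $C$ depends only on $c_\pi,\Delta_0,\Delta_1$.*

The order $1/\delta$ of this exponent cannot be improved by any tuning, even tuning that uses the true parameter.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For each $\delta\in(0,1)$ there is $c=c(\delta,\Delta_0)>0$ such that, for all sufficiently large $s$, some $\theta\in\Theta(s,\delta)$ with at most $Cs/\delta^2$ binary modes and $\|B\|_1\le2\sqrt{\Delta_0}$ satisfies both statements below.*

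1. *Take the inputs (3.2) and any $n\ge s^{C/\delta}$. With probability tending to one as $s\to\infty$,*
$$
\inf_{\lambda\ge0}R(\widehat B_\lambda)-R(\mathrm{Opt})\ge c\,s^{a(\delta)}\,\frac{\log p}{n}.
$$
2. *Take the exact inputs $\widehat\nu=\nu$ and $\widehat\Sigma=\Sigma$. For every $\lambda>0$,*
$$
R(\widehat B_\lambda)-R(\mathrm{Opt})\ge c\min\{\lambda^2s^{a(\delta)},\ s^{-C/\delta}\}.
$$

Since $a(\delta)>1$, the E-step misses the rate of Theorem 2 by a power of $s$ at every nonzero level of correlation. Part 2 describes the first iteration of DEEM when it is started at the true parameter.

## 5 Discussion

At fixed order, estimating $B$, clustering optimally and clustering through the penalized E-step share one rate. At growing order the three problems separate. Sparse eigenvalues do not explain the behavior of the E-step: they lose an exponent of order $\log(1/\delta)$, whereas the penalty loses an exponent of order $1/\delta$. Proposition 1 is deterministic, so it also applies to other lasso problems with a Kronecker Gram matrix.

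Some questions remain open. For $\delta<1/2$ we locate the minimax exponent for $B$ only to within one. Theorems 3 and 4 concern a single E-step, and we have not analyzed the later iterations of DEEM. We also do not know whether another polynomial-time method attains the clustering rate $s\log p/n$ at every order.

## Supplementary Materials

### A Proof of Proposition 1

#### A.1 Building blocks

Fix an index $x$, a set $I$ of modes and a polynomial $P(j)=\sum_l\alpha_l\binom jl$. Define a function of $(y_m)_{m\in I}$ by
$$
\psi_{x,I,P}(y)=P(j)\prod_{m\in I}\Sigma_m(x_m,y_m),\qquad j=\#\{m\in I:y_m\ne x_m\}.
$$
Then $|\psi_{x,I,P}(y)|\le|P(j)|\rho^j$, and
$$
\|\psi_{x,I,P}\|_*^2=\sum_{T\subset I}\alpha_{|T|}^2\prod_{m\in T}\big\{\Sigma_m^{-1}(x_m,x_m)-1\big\}.\tag{A.1}
$$

To verify (A.1), put $u_m=\Sigma_me_{x_m}$ and $v_m=u_m-e_{x_m}$. In the dual inner product these vectors are orthogonal, with squared norms $1$ and $\Sigma_m^{-1}(x_m,x_m)-1\le1/\delta$. The formula now follows from the expansion
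$$
\psi_{x,I,P}=\sum_{T\subset I}\alpha_{|T|}\bigotimes_{m\in T}v_m\otimes\bigotimes_{m\in I\setminus T}u_m .
$$

**Lemma A.1.** *There is an absolute constant $C$ such that, for every integer $k\ge1$, some polynomial $P_k$ with $P_k(0)=1$ satisfies*
$$
\sum_{j\ge1}\binom{j+k}{k}|P_k(j)|\rho^j\le10^{-k},\tag{A.2}
$$
$$
\|\psi_{x,I,P_k}\|_*^2\le\Lambda^{Ck/\delta}e^{|I|/\Lambda}\qquad\text{for all }x,\ I\text{ and }\Lambda\ge2.\tag{A.3}
$$

*Proof.* We use two classical facts (Borwein and Erdélyi, 1995). If $P$ has degree at most $d$ and $|P|\le1$ on $[0,N]$, then
$$
|P(t)|\le(4t/N)^d\quad(t\ge N),\qquad \max_{[0,N]}|P^{(l)}|\le\frac{(2d^2/N)^l}{l!}.\tag{A.4}
$$
These follow from Chebyshev's growth bound and V. Markov's inequality. Placing zeros with rescaled Chebyshev polynomials $T_d$ is a known device in the study of approximate degree; see Sherstov (2020).

Let $N=Ak/\delta^2$, where $A$ is a large absolute constant. For $1\le i\le8k$, put
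$$
d_i=\lceil\sqrt{N/i}\,\rceil,\qquad b_i=1-\cos\frac{\pi}{2d_i}\le\frac{2i}N,\qquad Z_i(t)=T_{d_i}(1-b_it/i).
$$
Then $Z_i(0)=1$, $Z_i(i)=0$, and $|Z_i|\le1$ on $[0,N]$. Next define the polynomial
$$
V(t)=\frac{N\{1-T_{d_k}(1-2t/N)\}}{2d_k^2\,t}.
$$
At $t=N\sin^2u$ it equals $\sin^2(d_ku)/(d_k^2\sin^2u)$. Hence $V(0)=1$ and $0\le V(t)\le\min(1,k/t)$ on $[0,N]$.

Set $P_k=V^{4k}\prod_{i\le8k}Z_i$. Its degree is at most
$$
4\sqrt{Nk}+2\sqrt{8Nk}+8k\le d:=18\sqrt{Nk}=18\sqrt A\,k/\delta,
$$
and $d\le N$ for large $A$.

The terms of (A.2) with $j\le8k$ vanish. For $j>8k$ we have $\binom{j+k}k\le(4j/k)^k$. The terms with $8k<j\le N$ therefore sum to at most
$$
4^k\int_{8k}^\infty(k/t)^{3k}\,dt\le4\cdot128^{-k}\le32^{-k}.
$$
For $j>N$, use (A.4), the bound $4u\le e^{2u}$ for $u\ge1$, and $2(d+k)\le\delta N/2$. The $j$th term is at most
$$
(N/k)^k(4j/N)^{d+k}e^{-\delta j}\le(A/\delta^2)^ke^{-\delta j/2}.
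$$
These terms sum to at most $\{3A\delta^{-3}e^{-A/(2\delta)}\}^k$, which is at most $32^{-k}$ for large $A$. This proves (A.2).

The coefficient $\alpha_l$ is the $l$th forward difference of $P_k$ at zero. For $l\le d$ it is therefore a value of $P_k^{(l)}$ on $[0,l]$, and (A.4) gives $|\alpha_l|\le(648k)^l/l!$. Also $\binom{|I|}l\le\Lambda^le^{|I|/\Lambda}$. By (A.1),
$$
\|\psi_{x,I,P_k}\|_*^2\le\Lambda^de^{|I|/\Lambda}\sum_l\alpha_l^2\delta^{-l}\le\Lambda^de^{|I|/\Lambda}\exp(1296k/\sqrt\delta).
$$
This implies (A.3). ∎

#### A.2 Interpolation

We construct functions $F_x$, $x\in S$, such that
$$
F_x(x')=\mathbb 1\{x=x'\}\ \ (x'\in S),\qquad \sum_{x\in S}|F_x(y)|\le1-\frac\delta2\ \ (y\notin S),\qquad \sum_{x\in S}\|F_x\|_*\le s^{C/\delta}.\tag{A.5}
$$
This is enough. Pairing $h$ with $\sum_x\operatorname{sign}(h(x))F_x$ gives
$$
\|h_S\|_1-(1-\delta/2)\|h_{S^c}\|_1\le s^{C/\delta}\|h\|_\Sigma .
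$$
Multiplying by $1+\delta/4$ and using $(1+\delta/4)(1-\delta/2)\le1-\delta/4$ yields (3.4).

The case $S=\emptyset$ is trivial. If $S=\{x\}$, take $F_x=\Sigma(x,\cdot)$. From now on we may assume $|S|=s\ge2$.

**Step 1: a decision tree.** For $U\subset S$, let
$$
\beta(U)=\max_m\min_a\#\{x\in U:x_m\ne a\}.
$$
This quantity is monotone in $U$, and it is at least one when $|U|\ge2$. Starting from $S$, split each set with at least two elements according to the value of a maximizing mode. Call the child with a most frequent value *heavy*, breaking ties arbitrarily, and call the other children *light*. This is the heavy-path device of Sleator and Tarjan (1983).

The leaves are the elements of $S$. No mode occurs twice on a path. The set $\mathcal R$ of modes used in the tree has fewer than $s$ elements, and $x\mapsto x_{\mathcal R}$ is injective on $S$.

Give the root and every light child *position* one. Give a heavy child the position of its parent plus one. The internal nodes on a path from the root to a leaf then form segments $U_1,\ldots,U_i$ with positions $1,\ldots,i$. Each segment is followed by a node $U'$ that is light or is a leaf. We have
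$$
|U_1|=\beta(U_1)+\cdots+\beta(U_i)+|\text{heavy child of }U_i|,
$$
and each of these $i+1$ summands is at least $|U'|$. Hence, along every path,
$$
\sum_{\text{segments}}\log_2(\text{length}+1)\le\log_2s.\tag{A.6}
$$

An internal node at position $i$ has *level* $r$ if $2^r\le\log_2(i+1)<2^{r+1}$. Levels range from $0$ to at most $r^*=\lfloor\log_2\log_2s\rfloor$. For a leaf $x$, partition $\mathcal R$ into the following sets:

- $E(x)$, the modes at which its path takes a light edge;
- $H_r(x)$, the modes of the level-$r$ nodes at which its path takes the heavy edge;
- $O(x)$, the modes not used on its path.

Let $t_r(x)$ count the light edges on the path that leave nodes of level $r$, and put $\Lambda_r=2^{2^{r+1}}$. A light edge ends a segment. At most $2^{-r}\log_2s$ segments reach level $r$, and each contains fewer than $\Lambda_r$ nodes of that level. Thus (A.6) gives
$$
\sum_r2^rt_r(x)\le\log_2s,\qquad |H_r(x)|\le\Lambda_r2^{-r}\log_2s.\tag{A.7}
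$$

**Step 2: approximate interpolants.** Put $k_r(x)=t_r(x)+r^*-r+1$. For $y$ indexed by the modes in $\mathcal R$, define
$$
g_x(y)=\prod_{m\in E(x)}\mathbb 1\{y_m=x_m\}\cdot\psi_{x,O(x),P_1}(y)\cdot\prod_{r=0}^{r^*}\psi_{x,H_r(x),P_{k_r(x)}}(y).
$$
Then $g_x(x_{\mathcal R})=1$.

The factors involve disjoint modes, so their dual norms multiply. There are at most $\log_2s$ indicators, each of squared dual norm at most $1/\delta$. By (A.7),
$$
\sum_r2^rk_r(x)\le\log_2s+4\cdot2^{r^*}\le5\log_2s .
$$
Apply (A.3) with $\Lambda=s$ to $O(x)$ and with $\Lambda=\Lambda_r$ to $H_r(x)$. This gives
$$
\log\|g_x\|_*^2\le\log_2s\cdot\log\frac1\delta+\frac{C\log s}\delta+1+\sum_r\Big\{\frac{C2^rk_r(x)}\delta+2^{-r}\log_2s\Big\}\le\frac{C'\log s}\delta.\tag{A.8}
$$

**Step 3: the total interference.** Fix $y$. Only leaves $x$ that agree with $y$ on $E(x)$ can have $g_x(y)\ne0$, so consider such a leaf.

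At a node where $y$ has the heavy value, the path to $x$ must take the heavy edge. At any other node, the path either follows $y$ along a light edge, recorded as $\mathsf F$, or disagrees with $y$ by taking the heavy edge, recorded as $\mathsf D$. List the letters from the nodes of level $r$ in order, and delete the trailing $\mathsf F$'s. Call the resulting word $W_r(x)$.

The words $W_0(x),\ldots,W_{r^*}(x)$ determine $x$. Indeed, descend from the root. Whenever a choice arises at a node of level $r$, read the next letter of $W_r$, or use $\mathsf F$ if that word is exhausted.

If $W_r(x)$ is empty, the level-$r$ factor of $g_x(y)$ equals one. Otherwise, suppose that it has $j\ge1$ letters $\mathsf D$ and $t\le t_r(x)$ letters $\mathsf F$. The factor is then bounded in absolute value by
$$
\sum_{k\ge\max(t,\,r^*-r+1)}|P_k(j)|\rho^j,
$$
which depends only on $r$ and the word. There are $\binom{j+k}k$ words that end in $\mathsf D$ and have $j$ letters $\mathsf D$ and at most $k$ letters $\mathsf F$. By (A.2), these bounds sum over all nonempty words to at most $\epsilon_r=\sum_{k\ge r^*-r+1}10^{-k}$. Moreover $\sum_r\epsilon_r\le\sum_kk10^{-k}=10/81$.

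The factor for $O(x)$ is at most one in absolute value. Therefore the leaves with at least one nonempty word contribute at most
$$
\prod_r(1+\epsilon_r)-1\le e^{10/81}-1<\frac17
$$
to $\sum_x|g_x(y)|$.

At most one leaf has all its words empty, and it agrees with $y$ along its whole path. If $y=x'_{\mathcal R}$ for some $x'\in S$, this leaf is $x'$. Otherwise it disagrees with $y$ somewhere in $O(x)$, and by (A.2) with $k=1$ it contributes at most $1/20$. Writing $S_{\mathcal R}=\{x_{\mathcal R}:x\in S\}$, we have shown
$$
\sum_{x\ne x'}|g_x(x'_{\mathcal R})|\le\frac17\quad(x'\in S),\qquad \sum_x|g_x(y)|\le\frac15\quad(y\notin S_{\mathcal R}).\tag{A.9}
$$

**Step 4: exact interpolation.** Let $G$ be the matrix with entries $G_{xx'}=g_x(x'_{\mathcal R})$. By (A.9), $G$ is invertible and $\|G^{-1}\|_{\ell_1\to\ell_1}\le7/6$. Define
$$
f_x=\sum_{x'}(G^{-1})_{xx'}\,g_{x'},\qquad F_x(y)=f_x(y_{\mathcal R})\prod_{m\notin\mathcal R}\Sigma_m(x_m,y_m).
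$$
The first part of (A.5) holds by construction. The added factors have dual norm one, so the third part follows from (A.8).

For the second part, let $y\notin S$. If $y_{\mathcal R}\notin S_{\mathcal R}$, then $\sum_x|F_x(y)|\le7/30$. If $y_{\mathcal R}=x_{\mathcal R}$ with $x\in S$, then only $F_x(y)$ can be nonzero, and $|F_x(y)|\le\rho$. Both bounds are at most $1-\delta/2$. ∎

### B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Decreasing $\delta$ if necessary, assume $\delta=2^{-\gamma}\le1/2$, and keep $\rho=1-\delta$. We use induction on $M$, starting from the trivial case $M=0$.

Let $h$ have exactly $s\ge1$ nonzero entries. Let $h_i$ be its nonzero slices along mode one, with $\eta_is$ nonzero entries, where $\eta_1$ is largest. If there is only one such slice, the induction hypothesis applies directly.

Otherwise, write the corresponding principal submatrix of $\Sigma_1$ as $\delta I+Q$, with $Q=\sum_lq_lq_l^{\mathsf T}$ and $Q_{ii}=\rho$. Let $\Sigma'$ be the product of the other factors. Every combination of slices is $s$-sparse, so the induction hypothesis gives
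$$
\|h\|_\Sigma^2=\delta\sum_i\|h_i\|_{\Sigma'}^2+\sum_l\Big\|\sum_iq_{li}h_i\Big\|_{\Sigma'}^2
\ge s^{-\gamma}\Big\{\sum_i(2\eta_i)^{-\gamma}\|h_i\|^2+\sum_{i,j}Q_{ij}\langle h_i,h_j\rangle\Big\}.
$$
Put $D(t)=(2t)^{-\gamma}-1$. It suffices to show that $Q+\operatorname{diag}\{D(\eta_i)\}$ is positive semidefinite. This is clear if $\eta_1\le1/2$.

Suppose instead that $\eta=1-\eta_1\in(0,1/2)$. For any vector $z$, the triangle inequality for the seminorm of $Q$ gives $|z_1|\le(z^{\mathsf T}Qz/\rho)^{1/2}+\sum_{i\ge2}|z_i|$. The function $1/D(t)=\sum_{l\ge1}(2t)^{\gamma l}$ is superadditive on $(0,1/2)$. By the Cauchy–Schwarz inequality,
$$
z_1^2\le\Big\{\frac1\rho+\frac1{D(\eta)}\Big\}\Big\{z^{\mathsf T}Qz+\sum_{i\ge2}D(\eta_i)z_i^2\Big\}.
$$
It remains to check that $-D(1-\eta)\{1/\rho+1/D(\eta)\}\le1$. This is equivalent to $\{D(1-\eta)+\rho\}\{D(\eta)+\rho\}\ge\rho^2$, that is, to
$$
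\{(1-\eta)^{-\gamma}-1\}(\eta^{-\gamma}-1)\ge(2^\gamma-1)^2 .
$$
With $v=\eta/(1-\eta)$, the left side equals
$$
\gamma^2\int_0^1(1+tv)^{\gamma-1}dt\int_0^1(1+t/v)^{\gamma-1}dt .
$$
Since $(1+tv)(1+t/v)\ge(1+t)^2$ and $\gamma\ge1$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 3.** We give one pattern for each term in $a(\delta)$.

For the first, let $k=\lfloor\log_2q\rfloor$ and $\chi=(e_0-e_1)^{\otimes k}\otimes e_0^{\otimes(q-k)}$, with support $S$. Then $\|\chi\|_\Sigma^2=(2\delta)^k$ and $\langle f,\chi\rangle\ge2^{k-1}$. By duality,
$$
\|f\|_*^2\ge\tfrac14(2/\delta)^k\ge(\delta/8)\,q^{1+\log_2(1/\delta)}.
$$

For the second, let $S$ consist of $\mathbf 0$, with sign $-1$, and its $q$ neighbors, with sign $+1$. We adapt the symmetrization argument of Nisan and Szegedy (1994). We need the inequality of Szegő (1964): for an absolute $C$ and every real polynomial $P$ of degree $d$,
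$$
\sup_{t\ge0}e^{-t}|P'(t)|\le Cd\,\sup_{t\ge0}e^{-t}|P(t)| .
$$

Suppose that $g(t)=\rho^tP(t)$ satisfies
$$
g(0)\le-\tfrac12,\qquad g(1)\ge\tfrac12,\qquad |g(j)|\le2\quad(j=0,1,\ldots).\tag{B.1}
$$
Then $d\ge1$. The number $\kappa=\sup_{t\ge0}|g'(t)|$ is finite and at least one, and $\sup_{t\ge0}|g(t)|\le2+\kappa\le3\kappa$. Rescaling Szegő's inequality gives $\kappa\le C'd\log(1/\rho)\cdot3\kappa$. Now $\log(1/\rho)\le2\delta$ when $\delta\le1/2$, and $d\ge1$ in all cases. Hence $d>c_\star/\delta$ for a small absolute constant $c_\star$.

Suppose that, for infinitely many $q$, an admissible $f$ has $\|f\|_*^2\le q^{c_\star/\delta}$. Averaging over permutations of the modes preserves admissibility and does not increase the norm. So we may write
$$
f(y)=\rho^{j}\sum_{l\le q}\alpha_l\binom jl,\qquad j=\sum_my_m .
$$
By (A.1), $\|f\|_*^2=\sum_l\alpha_l^2\binom ql\tau^l$. Thus $\alpha_l\to0$ for every fixed $l>c_\star/\delta$.

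The values of $f$ are bounded. Along a subsequence they converge for every fixed $j$, and then every $\alpha_l$ converges too. The limit is a polynomial of degree at most $c_\star/\delta$ that satisfies (B.1), which is a contradiction. ∎

### C Proof of Theorem 1

Take $\pi_1=\pi_2=1/2$ and $\mu_2=-\mu_1=\Sigma B/2$. Given the labels, the sign-corrected observations are independent $N(\Sigma B/2,\Sigma)$ tensors.

Let $b=\sqrt{\Delta_0}$ and $B_0=b\,e_{\mathbf 0}$. Let $\mathcal L_h$ be the likelihood ratio of $B_0+h$ against $B_0$. Then
$$
\mathbb E_0\,\mathcal L_h\mathcal L_{h'}=\exp\{n\langle h,h'\rangle_\Sigma/4\}.\tag{C.1}
$$
If a prior on $h$ has $\chi^2$-divergence at most $1/3$ from the null, the total variation distance is at most $1/\sqrt{12}<1/3$. Every test then errs with probability at least $1/3$ under some hypothesis.

**Cases 1 and 2.** Choose $d$ as follows.

- In case 1, take $d=\lceil2/\varepsilon\rceil$.
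- In case 2, take $d=\lceil\varepsilon'\log s\rceil$, with $\varepsilon'>0$ so small that $\{\min(1,\tau)/4\}^d\ge cs^{-\varepsilon}$.

For large $C$, the condition on $M$ gives $\binom Md\ge(M/d)^d\ge s^2$. Let $k=\lfloor s/2^d\rfloor$. For large $s$ we have $k\ge s/2^{d+1}$ and $k\tau^d\ge1$. Moreover $k^2\tau^d$ is at least $cs^2$ in case 1 and at least $cs^{2-\varepsilon}$ in case 2.

Form $k$ disjoint groups, each consisting of $k$ of the $d$-element sets of modes. Draw one set uniformly from each group, independently, to obtain a family $\mathcal F$. Put
$$
h_{\mathcal F}=-\frac uk\sum_{T\in\mathcal F}w_T,\qquad u^2=\min\{b^2,\ k^2\tau^d/n\}.
$$
By Lemma 1, $B_0+h_{\mathcal F}$ has at most $s$ nonzero entries, and its separation is $b^2+u^2/(k\tau^d)\in[\Delta_0,2\Delta_0]$. Also $\|h_{\mathcal F}\|_1\le u(1+1/\rho)^d$, which in case 1 is at most $C\min(1,s/\sqrt n)$.

For independent $\mathcal F$ and $\mathcal F'$, the overlap $|\mathcal F\cap\mathcal F'|$ is Binomial$(k,1/k)$. By (C.1) and orthogonality,
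$$
1+\chi^2\le\mathbb E\,e^{|\mathcal F\cap\mathcal F'|/4}\le\exp(e^{1/4}-1)<4/3 .
$$
The entry at $\mathbf 0$ equals $b$ under the null and $b-u\ge0$ under every alternative. An estimator with $\operatorname{dist}(\widehat B,B)<u/2$ identifies the hypothesis through $|\widehat B(\mathbf 0)|$. This proves both bounds.

In case 1 with $n\le cs^2$ we have $u=b$. Then $\mathbf 0\notin\mathcal D$ under every alternative, which proves the statement about tests.

**Case 3.** Let $k=\lfloor\log_2s\rfloor$. Let $h$ be the positive multiple of $(e_0-e_1)^{\otimes k}\otimes e_0^{\otimes(M-k)}$ with $\|h\|_\Sigma^2=\min(1,\Delta_0/9)/n$. Then $B_0+h$ is $s$-sparse. Since $\langle B_0,h\rangle_\Sigma\ge0$, its separation lies in $[\Delta_0,2\Delta_0]$. By (C.1), $\chi^2\le e^{1/4}-1<1/3$. Finally,
$$
\operatorname{dist}^2(B_0,B_0+h)=\|h\|^2=\delta^{-k}\|h\|_\Sigma^2\ge c\,s^{\log_2(1/\delta)}/n .\qquad∎
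$$

### D Proof of Theorem 2

In this section, constants depend only on $c_\pi,\Delta_0,\Delta_1$.

**Lemma D.1.** *If $\ell'$ is affine and $\mathbb E_\theta(\ell'-\ell)^2\le\eta^2$, then the rule given by the sign of $\ell'$ has excess error at most $C\eta^2$.*

*Proof.* We may assume that $\eta$ is small. The two posterior probabilities differ by $|\tanh(\ell/2)|\le|\ell|$. So the excess error is at most $\mathbb E[\,|\ell|\,\mathbb 1\{|\ell|\le|\ell'-\ell|\}]$.

Given $Y$, the variable $\ell$ is normal with variance $\Delta$ and bounded mean. Write $\ell'-\ell=\alpha\ell+Z$, where $Z$ is conditionally independent of $\ell$. Then $|\alpha|\le C\eta\le1/2$ and $\mathbb E(Z^2\mid Y)\le C\eta^2$. On the event above, $|\ell|\le2|Z|$. The conditional density of $\ell$ is bounded, so the expectation is at most $C\,\mathbb EZ^2$. ∎

**Lemma D.2.** *There is $C$ with the following property. Let $\theta,\theta'\in\Theta(s,\delta)$ have log odds $\ell,\ell'$, and suppose that $\eta=\sup_{H\in\mathcal H}|\mathbb P_\theta(H)-\mathbb P_{\theta'}(H)|\le1/C$. After possibly exchanging the labels of $\theta'$, we have $\mathbb E_\theta(\ell'-\ell)^2\le C\eta^2$.*

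*Proof.* Choose a plane of $2s$-sparse tensors that contains $B$ and $B'$. Pair $\mathbf X-(\mu_1+\mu_2)/2$ with a $\Sigma$-orthonormal basis of this plane to obtain $W\in\mathbb R^2$.

Under either parameter, $W$ is a mixture of two normals with a common covariance. Write $\omega$ and $\omega'$ for the weight, means and covariance of these two mixtures. The point $\omega$ lies in a fixed compact set on which the covariance is the identity and the means are distinct. Since $\ell$ and $\ell'$ are functions of $W$, they are also the log odds of the planar mixtures. Their coefficients are smooth functions of $\omega$ and $\omega'$. It therefore suffices to prove that $\|\omega'-\omega\|\le C\eta$ for the better labeling.

Suppose that this fails for every $C$. Then there is a sequence with $\eta_i\to0$, $\eta_i/\|\omega_i'-\omega_i\|\to0$ and $\omega_i\to\omega$. Every half-plane in $W$ corresponds to a member of $\mathcal H$. By the Cramér–Wold theorem, the laws of $\omega_i'$ converge weakly to that of $\omega$.

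The weights are bounded below, so each component is tight and the $\omega_i'$ are bounded. Every limit point has the same law as $\omega$, and in particular a nonsingular covariance. By identifiability of normal mixtures (Yakowitz and Spragins, 1968), $\omega_i'\to\omega$.

Along a subsequence, $(\omega_i'-\omega_i)/\|\omega_i'-\omega_i\|$ tends to a unit vector $\dot\omega$. The derivative of each half-plane probability in the direction $\dot\omega$ is zero. Hence the derivative of the characteristic function is zero as well. Writing $a_k$ for the means and $\dot\Omega$ for the derivative of the covariance, we obtain
$$
\sum_{k=1}^2e^{\mathrm i\langle t,a_k\rangle}\Big\{\dot\pi_k+\mathrm i\pi_k\langle t,\dot a_k\rangle-\tfrac12\pi_k\,t^{\mathsf T}\dot\Omega\,t\Big\}=0\qquad(t\in\mathbb R^2).
$$
Since $a_1\ne a_2$, both polynomials in braces vanish. Thus $\dot\omega=0$, a contradiction. ∎

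The class $\mathcal H$ is a union of at most $p^{2s}$ classes of VC dimension at most $2s+1$. By Sauer's lemma, its VC dimension is at most $Cs\log p$. The expected uniform deviation over a class of VC dimension $v$ is at most $C\sqrt{v/n}$ (Devroye and Lugosi, 2001). With the bounded differences inequality, this gives
$$
\sup_{H\in\mathcal H}|\mathbb P_n(H)-\mathbb P_\theta(H)|\le C\sqrt{s\log p/n}
$$
with probability at least $1-1/p$.

By the definition of $\widetilde\theta$, the same bound holds with $\mathbb P_{\widetilde\theta}$ in place of $\mathbb P_n$ and a larger $C$. Lemmas D.2 and D.1 give the clustering bound. Conditioning on $Y$ shows that $\|\widetilde B-B\|_\Sigma^2\le\mathbb E_\theta(\widetilde\ell-\ell)^2$. Lemma 2, applied to the $2s$-sparse tensor $\widetilde B-B$, completes the proof. ∎

### E Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $B+h$ be any point at which the objective in (3.1) is no larger than at $B$. By Proposition 1,
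$$
\|h\|_{\widehat\Sigma}^2\le2\langle h,\widehat\nu-\widehat\Sigma B\rangle+2\lambda(\|h_{\mathcal D}\|_1-\|h_{\mathcal D^c}\|_1)\le2\lambda L\|h\|_\Sigma-\frac{\delta\lambda}4\|h\|_1 .
$$
The entrywise bound on $\widehat\Sigma-\Sigma$ gives $\|h\|_\Sigma\le\|h\|_{\widehat\Sigma}+\delta\|h\|_1/(16L)$. Therefore
$$
\|h\|_{\widehat\Sigma}^2+\frac{\delta\lambda}8\|h\|_1\le2\lambda L\|h\|_{\widehat\Sigma}.
$$
It follows that $\|h\|_{\widehat\Sigma}\le2\lambda L$, $\|h\|_1\le8\lambda L^2/\delta$ and $\|h\|_\Sigma\le3\lambda L$. In particular the sublevel set is bounded, so a minimizer exists.

Under (3.2), a union bound gives $\|\xi\|_\infty\le4\sqrt{\log p/n}$ with probability at least $1-1/p$. Let $\ell'$ be $\ell$ with $B$ replaced by $\widehat B_\lambda=B+h$. Then $\mathbb E_\theta(\ell'-\ell)^2\le(1+\Delta/4)\|h\|_\Sigma^2$, and Lemma D.1 applies. ∎

**Proof of Theorem 4.** Here $c$ may depend on $\delta$ and $\Delta_0$.

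*The example.* Let $q=s-2$. Use $q$ modes with covariance $\Gamma$ and $\lceil C_1q/\delta^2\rceil$ binary modes with identity covariance, where $C_1$ is a large absolute constant. Then $\Sigma$ is block diagonal with blocks $\Gamma^{\otimes q}$, and (3.1) separates over the blocks.

Take $S$ and $\chi$ from Lemma 3, and extend $\chi$ by zero. Put $b=\sqrt{\Delta_0}$. Let $B$ equal $b\,e_{\mathbf 0}$ on block 1, $(b/s)\chi$ on block 2, and zero elsewhere. The part of $B$ in block 2 has $\ell_1$ norm at most $b$, and hence $\Sigma$-norm at most $b$. So $|\mathcal D|\le s$, $\|B\|_1\le2b$ and $\Delta\in[\Delta_0,2\Delta_0]$. Take equal weights.

Let $\phi$ be the $\Sigma$-angle between $\widehat B_\lambda$ and $B$, with $\phi=\pi/2$ if $\widehat B_\lambda=0$. With $\Phi$ the standard normal distribution function,
$$
R(\widehat B_\lambda)-R(\mathrm{Opt})=\Phi\big(-\tfrac12\sqrt\Delta\,|\cos\phi|\big)-\Phi\big(-\tfrac12\sqrt\Delta\big)\ge c\sin^2\phi.\tag{E.1}
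$$
The optimality condition for (3.1) is
$$
\Sigma(B-\widehat B_\lambda)+\xi=\lambda z,\qquad z\in\partial\|\widehat B_\lambda\|_1.\tag{E.2}
$$
Let $\bar B$ and $\bar\xi$ be the parts of $\widehat B_\lambda$ and $\xi$ in the first two blocks. Pairing (E.2) with $\bar B$ gives
$$
\|\bar B\|_\Sigma^2=\langle\bar B,B\rangle_\Sigma+\langle\bar B,\bar\xi\rangle-\lambda\|\bar B\|_1.\tag{E.3}
$$

*The noise.* Put $\sigma^2=4/n$ and $\lambda_0=24\sigma\sqrt q/\delta$. The following events hold with a probability that does not depend on $n$ and tends to one as $s\to\infty$:

- (i) $\|\bar\xi\|_\infty\le3\sigma\sqrt q$;
- (ii) $\|\bar\xi\|_*^2\le2^{q+2}\sigma^2$;
- (iii) in at least $2^q$ of the other blocks, the entry of $\xi$ at $\mathbf 0$ exceeds $\lambda_0+\sigma$.

Event (i) follows from a union bound. For (ii), $\|\bar\xi\|_*^2/\sigma^2$ is chi-squared with $2^{q+1}$ degrees of freedom. For (iii), the blocks are independent and each qualifies with probability at least $e^{-Cq/\delta^2}$, so a large $C_1$ suffices. We work on these events.

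*Small penalties, $\lambda\le\lambda_0$.* Since $\Sigma$ has unit diagonal, $\|\Sigma h\|_\infty\le\|h\|_\Sigma$ for every $h$. By (E.2), $\widehat B_\lambda$ therefore has $\Sigma$-norm at least $\sigma$ on each block counted in (iii). These blocks are orthogonal to $B$. By (E.3) and (ii), $\|\bar B\|_\Sigma^2\le2\Delta+2^{q+3}\sigma^2$. Hence
$$
\sin^2\phi\ge\frac{2^q\sigma^2}{2\Delta+9\cdot2^q\sigma^2}\ge c\min\{1,2^q/n\}.\tag{E.4}
$$

*Large penalties, $\lambda>\lambda_0$.* We use only the fact that $\|\bar\xi\|_\infty\le\delta\lambda/8$. If $\bar B=0$, then $\sin\phi=1$. Otherwise (E.3) gives $0<\|\bar B\|_\Sigma^2\le\langle\bar B,B\rangle_\Sigma$. Thus $\|\bar B\|_\Sigma^2\le\Delta$, and
$$
\bar B=tB+h,\qquad t>0,\qquad\langle h,B\rangle_\Sigma=0 .
$$
The other blocks can only enlarge the angle, so
$$
\sin^2\phi\ge\frac{\|h\|_\Sigma^2}{t^2\Delta+\|h\|_\Sigma^2}\ge\frac{\|h\|_\Sigma^2}\Delta.\tag{E.5}
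$$
Comparing the objective at $\bar B$ with its value at $tB$ gives
$$
\|h\|_\Sigma^2-2\langle h,\bar\xi\rangle+2\lambda(\|h_{\mathcal D^c}\|_1-\|h_{\mathcal D}\|_1)\le0 .
$$
Hence $\|h_{\mathcal D^c}\|_1-\|h_{\mathcal D}\|_1\le\delta\|h\|_1/8$. Proposition 1 then yields $\delta\|h\|_1/8\le L\|h\|_\Sigma$.

Suppose first that $\bar B$ fails to have the sign of $B$ at some index in $\mathcal D$. Then $\|h\|_1\ge tb/s$, and the first inequality in (E.5) gives $\sin^2\phi\ge c(sL)^{-2}$.

Suppose instead that all these signs are correct. On the first two blocks, put
$$
f=\lambda^{-1}\Sigma\{(1-t)B-h\}=z-\bar\xi/\lambda .
$$
Then $\|f\|_\infty\le2$, and its part $f^{(2)}$ in block 2 satisfies $\chi f^{(2)}\ge1/2$ on $S$. The entry of $f$ at $\mathbf 0$ in block 1 shows that $|1-t|b\le2\lambda+\|h\|_\Sigma$. Consequently
$$
\lambda\|f^{(2)}\|_*\le|1-t|b+\|h\|_\Sigma\le2\lambda+2\|h\|_\Sigma .
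$$
By Lemma 3, $\|h\|_\Sigma^2\ge c\lambda^2s^{a(\delta)}$ for large $s$.

In all cases with a large penalty, then,
$$
\sin^2\phi\ge c\min\{\lambda^2s^{a(\delta)},\ (sL)^{-2}\}.\tag{E.6}
$$

*Conclusion.* With exact inputs we have $\xi=0$, so (E.6) holds for every $\lambda>0$. Together with (E.1), this proves part 2.

For part 1, note that $\log p\asymp s/\delta^2$. Thus $\lambda_0^2\ge c\log p/n$, and $2^q\ge s^{a(\delta)}\log p$ for large $s$. If $n\ge s^{C/\delta}$ with $C$ a large absolute constant, then also $s^{a(\delta)}\log p/n\le(sL)^{-2}$. Hence (E.4) and (E.6) give $\sin^2\phi\ge c\,s^{a(\delta)}\log p/n$ simultaneously for all $\lambda\ge0$. Now apply (E.1). ∎
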